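\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\sign}{sign}

\title{Coherence, Fixed Representations and Information:\\
Sharp Capacity Bounds for Candidate-Scoring Decision Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A candidate-scoring decision model is coherent if it gives the candidate ``A or B'' the sum of the probabilities of A and B. We determine how much a nearly coherent model can say about its input when its scores are linear in an $r$-dimensional representation of that input. Without coherence the scores can carry $r$ bits. We prove that every such model with bounded scores and mean departure $\eps$ on merges of $D$ outcomes is reproduced, to mean error $O(\eps^{1/D})$, from $O_{\eps,D}(r^{1/D})$ bits. This holds for every representation, every input distribution and every number of outcomes. Both exponents are sharp: with $r^\alpha$ bits and $1/D<\alpha<1/(D-1)$, the worst-case error is $\eps^{1/D}$ up to absolute constants as $r\to\infty$. Coherence on pairs alone therefore costs a square root of the representation. When the departure is bounded for every split, no tolerance is large enough to avoid a loss. With $T=1+\eps/\log2$, all scores are fixed to within $2T\log\log r+O(T)$ by polylogarithmically many bits, and tempered scores show that the constant $2T$ is exact. For a Gaussian teacher with $n$ independent logits of variance $v$, the least dimension of an accurate and coherent student satisfies $\log\log r\sim\sqrt{2v\log n}/T$, although the teacher has only $n$ features. Training on regrouped questions cannot remove these limits, because they come from the linear head.
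\end{abstract}

\section{Introduction}\label{sec:intro}
A decision model that scores candidates can be asked about the same outcomes in many ways. Two outcomes may be listed separately in one question and merged in the next, and a user who compares the answers needs them to add up. A model that ignores its input can meet this requirement exactly. A model that answers only one question can respond to its input in as many directions as its representation has coordinates. We ask how much of that responsiveness survives when the answers have to add up.

Sudjianto and Burakov \cite{sb} study fixed representations and coherence as separate aspects of such models. They compute the risk of a linear head on a fixed representation. They also show that, under Luce's choice axiom \cite{luce}, coherence is equivalent to aggregation of scores by log-sum-exp, and they find that trained students nearly satisfy this condition without having it built in. Violations have been measured in several decision models \cite{li,joy,noh}. Noh, Hong and Kang \cite{noh} reduce them by training on regrouped questions with three to six options, and Feng \cite{feng} observes that a uniform forecast scores well on coherence tests. These studies leave open whether learned coherence must cost information when the outcomes are many.

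Existing theory bounds the dimension needed to reproduce a given target. The softmax bottleneck \cite{yang} is the rank of a matrix of log-probabilities, and Zucchet, Lee and Linderman \cite{zucchet} show that the dimension needed grows linearly with the size of the support. Both concern a single candidate set. For retrieval, Weller et al.\ \cite{weller} and Agarwal et al.\ \cite{agarwal} give lower bounds through sign rank. The closest results are those of Jayaram \cite{jayaram} and of Jayaram, Lin, Mirrokni and Woodruff \cite{jlmw}, who use the pattern matrix method \cite{sherstov} to construct instances on which a maximum of inner products has no low-dimensional approximation. Coherence prescribes no target. It relates a model's answers to each other, so a hard instance says nothing about a model that answers differently. Our bounds hold for every model with a linear head.

The main result says that, in any such model,
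\[
\text{departure $\eps$ on merges of $D$ outcomes}\quad\Longrightarrow\quad
\text{about $r^{1/D}$ bits fix the scores to within about $\eps^{1/D}$}.
\]
The bits are the rounded scores of a fixed list of outcomes, and the other scores can be predicted from them. For $D=2$ the hypothesis concerns the statistic reported in \cite{sb}, averaged over pairs of outcomes, and it can be checked without labels.

Section~\ref{sec:estimands} defines the quantities involved. Section~\ref{sec:mean} proves the main result (Theorem~\ref{th:main}) and shows that both exponents are sharp (Corollary~\ref{cor:stair}). Section~\ref{sec:max} replaces the mean departure by the largest departure and allows an arbitrary tolerance. It bounds the number of bits that fix all scores simultaneously (Theorem~\ref{th:max}) and gives a nearly matching construction from tempered scores (Theorem~\ref{th:temper}). Section~\ref{sec:gauss} applies both to a Gaussian teacher, and Section~\ref{sec:limits} states which architectures are covered.

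\section{Estimands}\label{sec:estimands}
Let $[n]=\{1,\ldots,n\}$, $n\ge2$, be the set of mutually exclusive outcomes. An event is a nonempty proper subset of $[n]$. A \emph{model of dimension $r$} gives the event $F$ at the input $x$ the score
\begin{equation}\label{eq:model}
s(x,F)=\langle\phi(x),\psi(F)\rangle,\qquad \phi(x),\psi(F)\in\R^r,
\end{equation}
and applies a softmax over the presented candidates. The representation $\phi$ is any measurable map, and every event has its own unrestricted head $\psi(F)$. We call $z_i(x)=s(x,\{i\})$ the \emph{outcome scores}. Logarithms are natural unless a base is shown, $\lse(a_1,\ldots,a_k)=\log\sum_je^{a_j}$ and $C$ denotes an absolute constant that may change between occurrences.

For a split of an event $E$ into disjoint events $E_1$ and $E_2$, the \emph{departure} at $x$ is
\begin{equation}\label{eq:departure}
\big|s(x,E)-\lse\{s(x,E_1),s(x,E_2)\}\big|.
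\end{equation}
It equals the absolute change in the log-odds of $E$ between the candidate sets $\{E,E^c\}$ and $\{E_1,E_2,E^c\}$, which \cite{sb} reports in decibans. For a random input $X$ and an independent, uniformly chosen event $F$ with $D$ outcomes, put
\begin{equation}\label{eq:epsD}
\eps_D=\E\big|s(X,F)-\lse\{z_i(X):i\in F\}\big|.
\end{equation}
The function $\lse$ is $1$-Lipschitz in the maximum norm. Removing the outcomes of $F$ one at a time therefore bounds the absolute value in \eqref{eq:epsD} by a sum of $D-1$ departures.

The information in the outcome scores is measured by the \emph{distortion}
\begin{equation}\label{eq:distortion}
\Delta(b)=\inf_{\widehat z}\ \E\Big[\frac1n\sum_{i=1}^n|z_i(X)-\widehat z_i(X)|\Big],
\end{equation}
where $\widehat z$ ranges over maps into $\R^n$ that take at most $2^b$ values. Thus $\Delta(b)$ is the error of the best lookup table addressed by $b$ bits of the input. Dimension alone does not make it small. If $n=r$ and the outcome scores are independent fair bits, then $\Delta(b)\to\frac12$ whenever $b=o(r)$.

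For a given $D$, we say that the model has \emph{size at most $N$} if the scores of the events with $D$ outcomes admit, almost surely, a factorization \eqref{eq:model} in a separable Hilbert space with
\begin{equation}\label{eq:size}
\E\|\phi(X)\|^2\;\E\|\psi(F)\|^2\le N .
\end{equation}
A model of dimension $r$ with $\E[s(X,F)^2]\le B^2$ has size at most $B^2r$: take for $\phi$ an orthonormal basis of the span of the functions $s(\cdot,F)$ in $L^2$. Definition \eqref{eq:size} also covers kernel heads of infinite dimension.

\section{Mean departure}\label{sec:mean}
\subsection{The interaction in a merged candidate}
The log-sum-exp of $D$ uncertain scores contains an interaction of order $D$ that cannot cancel, whatever the distribution of the scores. The reason is the max-stability of the Gumbel law, which also links Luce's model to random utilities \cite{yellott}. Let $\Psi(y)=\exp(-e^{-y})$. We have $\int\{\Psi(y)-\Psi(y-c)\}\,dy=c$ and $\Psi\{y-\lse(v_1,\ldots,v_D)\}=\prod_u\Psi(y-v_u)$, so
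\begin{equation}\label{eq:gumbel}
\lse(v_1,\ldots,v_D)=\int_{\R}\Big\{\Psi(y)-\prod_{u=1}^D\Psi(y-v_u)\Big\}\,dy .
\end{equation}

\begin{lemma}[Interaction of order $D$]\label{lem:interaction}
Let $V$ and $M$ take values in $[0,R]$, let $Y=\sign(V-M)$ and suppose $\E[Y\mid M]=0$. For independent copies $(V_u,Y_u)$ of $(V,Y)$,
\begin{equation}\label{eq:interaction}
(-1)^{D+1}\,\E\Big[\lse(V_1,\ldots,V_D)\prod_{u=1}^DY_u\Big]\ge\frac{\big(\frac45\E|V-M|\big)^D}{(R+3)^{D-1}} .
\end{equation}
\end{lemma}
\begin{proof}
Put $a(y)=-\E[Y\Psi(y-V)]$. By \eqref{eq:gumbel}, Fubini's theorem and $\E Y=0$, the left side equals $\int a(y)^D\,dy$. Since $\E[Y\mid M]=0$ and $\Psi$ is increasing,
\[
a(y)=\E[Y\{\Psi(y-M)-\Psi(y-V)\}]=\E|\Psi(y-M)-\Psi(y-V)|\ge0 .
\]
For $0\le w_0\le w_1\le R$,
\[
\int_{-1}^{R+2}\{\Psi(y-w_0)-\Psi(y-w_1)\}\,dy=\int_{w_0}^{w_1}\{\Psi(R+2-w)-\Psi(-1-w)\}\,dw,
\]
and the last integrand is at least $\Psi(2)-\Psi(-1)>\frac45$. Hence $\int_{-1}^{R+2}a\ge\frac45\E|V-M|$. Jensen's inequality on this interval of length $R+3$ gives \eqref{eq:interaction}.
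\end{proof}

\subsection{Compression of a coherent model}
\begin{theorem}[Coherence forces compression]\label{th:main}
Let $2\le D<n$, $R\ge1$, $N\ge1$ and $0<\eta\le1$. For every input distribution and every model of size at most $N$ with outcome scores in $[0,R]$,
\begin{equation}\label{eq:main}
\Delta(b)\le\tfrac54(R+3)^{1-1/D}(\eps_D+\eta)^{1/D}+\eta
\qquad\text{for}\qquad b=CD^3(R/\eta)^4N^{1/D}.
\end{equation}
The $b$ bits can be taken to be the rounded scores of a list of outcomes that does not depend on the input.
\end{theorem}

The proof reveals the scores of random outcomes one at a time. If the next $d$ scores are still uncertain, they produce $\binom dD$ orthogonal interactions, and coherence requires the representation to correlate with all of them. The entropy argument is the pinning argument of Montanari \cite{montanari} and of Raghavendra and Tan \cite{rt}. The use of Bessel's inequality to bound a dimension is classical \cite{hsu}. We take signs relative to successive conditional medians, as in Rosenblatt's transformation \cite{rosenblatt}. This makes the interactions exactly orthogonal under any input distribution and preserves the exponent $1/D$.

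\begin{proof}
Put
\[
L=\lceil4R/\eta\rceil,\qquad d=\big\lceil D(16N/\eta^2)^{1/D}\big\rceil,\qquad m=\big\lceil(12RD/\eta)^2\log L\big\rceil .
\]
Then $md\log_2L\le b$ for a suitable $C$. Divide $[0,R]$ into $L$ equal cells, each of length at most $\eta/4$, and let $Q_i$ be the cell containing $z_i(X)$. If $n\le m$, recording every $Q_i$ proves the claim. We assume $n>m$, which implies $RD^2/(2n)\le\eta/4$.

\emph{Step 1: a window in which little is learned.} Let $\mathbf I=(I_1,I_2,\ldots)$ be independent uniform outcomes, independent of $X$. Using fresh randomness, draw $V_u$ uniformly from the cell $Q_{I_u}$. Let $\cG_t=\sigma(\mathbf I,V_1,\ldots,V_t)$, and let $h_t=H(Q_{I_{t+1}}\mid\cG_t)$ be the conditional Shannon entropy. By exchangeability, $h_t$ is also the entropy of any $Q_{I_u}$ given $\mathbf I$ and any $t$ of the variables $V_v$ with $v\ne u$. Thus $h_t$ is nonincreasing and lies in $[0,\log L]$. Some $t\in\{0,d,\ldots,(m-1)d\}$ therefore satisfies
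\begin{equation}\label{eq:window}
h_t-h_{t+d}\le\kappa,\qquad \kappa=\frac{\log L}{m}\le\Big(\frac{\eta}{12RD}\Big)^2 .
\end{equation}

For $u\in U=\{t+1,\ldots,t+d\}$, let $\pi_u$ and $\pi_u^0$ be the conditional laws of $V_u$ given $\cG_{u-1}$ and given $\cG_t$. Both have densities that are constant on cells. Let $M_u$ and $M_u^0$ be their smallest medians, and put $Y_u=\sign(V_u-M_u)$ and $Y_u^0=\sign(V_u-M_u^0)$. For $S\subseteq U$ with $|S|=D$, define
\[
\chi_S=\prod_{u\in S}Y_u,\qquad \Lambda_S=\lse(V_u:u\in S)-\log D\in[0,R].
\]
We estimate $\E[\Lambda_S\chi_S]$ in two ways.

\emph{Step 2: the representation makes it small.} Given $\cG_{u-1}$, the sign $Y_u$ is fair. Given $\mathbf I$, the $Y_u$ are therefore independent fair signs, and the $\chi_S$ are orthonormal with mean zero. Put $g_S=\E[\phi(X)\chi_S\mid\mathbf I]$. Bessel's inequality, applied to each coordinate of $\phi$, gives
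\begin{equation}\label{eq:bessel}
\sum_S\|g_S\|^2\le\E\|\phi(X)\|^2 .
\end{equation}
Let $A_S$ be the event that the outcomes $I_u$, $u\in S$, are distinct. Its complement has probability at most $D^2/(2n)$. Given $A_S$, the set $F_S=\{I_u:u\in S\}$ is uniform and independent of $X$, so the conditional mean of $|\Lambda_S+\log D-s(X,F_S)|$ is at most $\eps_D+\eta/4$. The constant $\log D$ is orthogonal to $\chi_S$ given $\mathbf I$. Hence
\[
|\E[\Lambda_S\chi_S]|\le\E\big[\mathbf 1_{A_S}|\langle g_S,\psi(F_S)\rangle|\big]+\eps_D+\frac\eta4+\frac{RD^2}{2n}.
\]
By \eqref{eq:size}, \eqref{eq:bessel} and the Cauchy--Schwarz inequality, the average of the first term over $S$ is at most $\{N/\binom dD\}^{1/2}$. This is at most $\eta/4$ because $\binom dD\ge(d/D)^D$. We can therefore fix an $S$ with
\begin{equation}\label{eq:small}
|\E[\Lambda_S\chi_S]|\le\eps_D+3\eta/4 .
\end{equation}

\emph{Step 3: uncertainty makes it large.} The expected relative entropy of $\pi_u$ with respect to $\pi_u^0$ is $h_t-h_{u-1}\le\kappa$. Moreover
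\[
\Pr(Y_u\ne Y_u^0\mid\cG_{u-1})=\big|\pi_u([0,M_u^0])-\tfrac12\big|=\big|\pi_u([0,M_u^0])-\pi_u^0([0,M_u^0])\big|.
\]
The inequalities of Pinsker and Jensen give $\Pr(Y_u\ne Y_u^0)\le\sqrt{\kappa/2}$. Replacing every $Y_u$ by $Y_u^0$ thus changes $\E[\Lambda_S\chi_S]$ by at most $2RD\sqrt{\kappa/2}$.

Next replace the conditional law of $(V_u)_{u\in S}$ given $\cG_t$ by the product of its marginals $\pi_u^0$. By the chain rule, the expected relative entropy of the joint law with respect to the product is $\sum_{j=0}^{D-1}(h_t-h_{t+j})\le D\kappa$. This replacement changes the expectation by at most $2R\sqrt{D\kappa/2}$. By \eqref{eq:window}, the two changes total at most $3RD\sqrt\kappa\le\eta/4$.

Let $J=(I_v,Q_{I_v})_{v\le t}$. The law $\pi_u^0$ is a function of $(J,I_u)$, the same function for every $u\in U$, and the $I_u$ with $u\in U$ are independent and uniform given $J$. After the second replacement, the pairs $(V_u,M_u^0)$, $u\in S$, are therefore independent given $J$, each with the conditional law of $(V,M)=(V_{t+1},M_{t+1}^0)$. Also $\E[\sign(V-M)\mid J,M]=0$. We apply Lemma~\ref{lem:interaction} given $J$ and average over $J$ with Jensen's inequality. Together with \eqref{eq:small} this gives
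\begin{equation}\label{eq:large}
\frac{\big(\frac45\E|V-M|\big)^D}{(R+3)^{D-1}}\le\eps_D+\eta .
\end{equation}

\emph{Step 4: the table.} Write $M=\mu(J,I_{t+1})$ and set $\widehat z_i=\mu(J,i)$. Since $|V-z_{I_{t+1}}(X)|\le\eta/4$, inequality \eqref{eq:large} bounds the mean error of $\widehat z$ by the right side of \eqref{eq:main}. Some fixed value of $(I_1,\ldots,I_t)$ does at least as well as the average. For this value $\widehat z$ is a function of $t$ cells, so it takes at most $L^t\le2^b$ values.
\end{proof}

Taking $\eta=\eps$ when $\eps_D\le\eps\le1$ gives the form stated in the introduction. The number of outcomes does not enter the bound. The theorem also gives an error floor under teacher supervision. If a teacher has outcome scores $z^*(X)$ with distortion $\Delta_{z^*}$, the triangle inequality gives
\begin{equation}\label{eq:floor}
\E\Big[\frac1n\sum_i|z_i(X)-z_i^*(X)|\Big]\ge\Delta_{z^*}(b)-\Delta(b).
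\end{equation}
A coherent student can thus follow only a teacher that is itself close to a table of order $N^{1/D}$ bits, however much data it is given.

\subsection{Sharpness}
\begin{proposition}[Polynomial representations]\label{prop:sharp}
Fix $D\ge2$, and let $n\to\infty$ with $b=o(n)$. For each of the following statements there are input distributions and models of dimension at most $(n+1)^{D-1}$ that satisfy it.
\begin{enumerate}
\item[(a)] Given $0<\eps\le1$, the outcome scores lie in $[0,1]$, every departure at every input is at most $\eps$ and $\liminf\Delta(b)\ge\eps^{1/D}/3$.
\item[(b)] Given $R\ge1$ and $0<\eps\le2^{-D}R$, the outcome scores lie in $[0,R]$, all scores are at most $2R+\log D$ in absolute value, $\eps_D\le\eps$ and $\liminf\Delta(b)\ge R^{1-1/D}\eps^{1/D}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $X\in\{0,1\}^n$ have independent coordinates with mean $\rho\le\frac12$, and let $z_i(x)=\omega x_i$. A conditional median minimizes absolute error, so in \eqref{eq:distortion} we may take $\widehat z_i\in\{0,\omega\}$. If $p$ is the average error probability, Fano's inequality and the concavity of the binary entropy $H_2$ give $b\ge n\{H_2(\rho)-H_2(p)\}$. Hence $\liminf\Delta(b)\ge\omega\rho$. All scores below are polynomials in $x$ of degree at most $D-1$, which gives the bound on the dimension.

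For (a), take $\theta=\eps^{1/D}$, $\rho=\frac12$ and $\omega=\log(1+\theta)\ge\theta\log2$. The log-sum-exp over $F$ is $\log|F|+\log(1+\theta\bar x_F)$, where $\bar x_F$ is the mean of $x$ over $F$. For $|F|\ge2$, define $s(x,F)$ by replacing the second logarithm with its Taylor polynomial of degree $D-1$. The error is at most $\theta^D/D\le\eps/2$, so every departure is at most $\eps$.

For (b), take $\rho=(\eps/R)^{1/D}$ and $\omega=R$. For $|F|=D$, expand the log-sum-exp as a multilinear polynomial in $x$ and delete the monomial $\prod_{i\in F}x_i$. By \eqref{eq:gumbel} its coefficient has absolute value $\int\{\Psi(y)-\Psi(y-R)\}^D\,dy\le R$. Hence $\eps_D\le R\rho^D=\eps$. The remaining events receive the score zero.
\end{proof}

Part (b) shows that the leading factor in \eqref{eq:main} cannot be lowered by more than a factor $\frac54(1+3/R)$. Part (a) leads to a two-sided law. Let $\Delta^*(r,\eps,b)$ be the supremum of $\Delta(b)$ over all $n$, all input distributions and all models of dimension at most $r$ that have outcome scores in $[0,1]$ and root-mean-square departure at most $\eps$ for every split.

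\begin{corollary}[Capacity of coherent models]\label{cor:stair}
Let $0<\eps\le1$, $D\ge2$ and $1/D<\alpha<1/(D-1)$. Then
\begin{equation}\label{eq:stair}
\tfrac13\,\eps^{1/D}\le\liminf_{r\to\infty}\Delta^*(r,\eps,r^\alpha)\le\limsup_{r\to\infty}\Delta^*(r,\eps,r^\alpha)\le7\,\eps^{1/D}.
\end{equation}
\end{corollary}
\begin{proof}
The lower bound is Proposition~\ref{prop:sharp}(a) with $n=\lfloor r^{1/(D-1)}\rfloor-1$. For the upper bound, models with $n\le D$ are handled by rounding all outcome scores. For $n>D$, the remark after \eqref{eq:epsD} gives $\eps_D\le(D-1)\eps$ and $\E[s(X,F)^2]\le(D+\log D)^2$, so the size is at most $4D^2r$. For fixed $\eta$ and large $r$, the number of bits in \eqref{eq:main} is below $r^\alpha$. Letting $r\to\infty$ and then $\eta\to0$ gives the bound $5\{(D-1)\eps\}^{1/D}$, and $(D-1)^{1/D}<\frac43$.
\end{proof}

For small $\eps$ the worst-case distortion is a staircase in $\alpha$, with steps at $\frac12,\frac13,\frac14,\ldots$. Without coherence it tends to $\frac12$ for every $\alpha<1$. The staircase resembles that of random-feature regression on the sphere \cite{gmmm}, but here both the features and the input distribution are free. No learned representation improves on the exponents attained by polynomial features.

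\section{Largest departure}\label{sec:max}
Theorem~\ref{th:main} averages over outcomes, so it does not control a few outcomes with very high scores. We now control all outcomes at once and allow any tolerance. A model is \emph{$\eps$-coherent at $x$} if every split has departure at most $\eps$ at $x$. Put
\begin{equation}\label{eq:T}
T=1+\eps/\log2 ,
\end{equation}
so that each $3.01$ decibans of tolerance adds one to $T$. For a bounded nonempty set $\cZ\subset\R^n$, let $K(\cZ,W)$ be the base-2 logarithm of the least number of axis-parallel closed cubes of side $W$ that cover $\cZ$. This is the number of bits needed to confine every outcome score to an interval of length $W$.

\subsection{Covering and shattering}
The next lemma adapts the halving argument of Alon, Hanneke, Holzman and Moran \cite{ahhm} to pairs of levels in the sense of \cite{abch}. Aiyer et al.\ \cite{aiyer} use the same theory to obtain covers without a loss in scale.

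\begin{lemma}[Cover or shatter]\label{lem:cover}
Let $R,W\ge1$ and $\emptyset\ne\cZ\subseteq[0,R]^n$. Call two integers \emph{far} if they differ by more than $W-1$. Let $d$ be the largest size of a set $S\subseteq[n]$ for which there are far integers $a,a'$ such that every vector in $\{a,a'\}^S$ equals $(\lfloor z_i\rfloor)_{i\in S}$ for some $z\in\cZ$. Then $K(\cZ,W)\le CdR^2\log^2(2nR)$.
\end{lemma}
\begin{proof}
The level $\lfloor z_i\rfloor$ takes at most $L=2R$ values. A \emph{system} is a set of coordinates together with a far pair of levels for each of them. A set $\cA\subseteq\cZ$ shatters the system if every choice of one level from each pair occurs in $\cA$. Let $\nu(\cA)$ count the systems shattered by $\cA$, including the empty system when $\cA\ne\emptyset$. In a shattered system each pair is used by at most $d$ coordinates, so $\nu(\cZ)\le(1+nL^2)^{dL^2}$.

Fix a coordinate $i$ and put $\cA_a=\{z\in\cA:\lfloor z_i\rfloor=a\}$. For far $a,a'$ we have $\nu(\cA)\ge\nu(\cA_a)+\nu(\cA_{a'})$. Indeed, a system shattered by either part omits $i$ and is shattered by $\cA$, and one shattered by both parts remains shattered by $\cA$ when $i$ is added with the pair $\{a,a'\}$. Call $a$ \emph{heavy} for $(\cA,i)$ if $\nu(\cA_a)>\nu(\cA)/2$. No two heavy levels are far, so all numbers with a heavy level lie in one interval of length $W$.

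To encode $z\in\cZ$, start with $\cA=\cZ$ and scan $i=1,\ldots,n$. If $a=\lfloor z_i\rfloor$ is not heavy for $(\cA,i)$, record $(i,a)$ and replace $\cA$ by $\cA_a$. The set $\cA$ always contains $z$ and each record at least halves $\nu(\cA)$, so there are at most $\log_2\nu(\cZ)$ records. The records determine $\cA$ at every step, and hence they confine each $z_i$ to an interval of length $W$. Therefore $K(\cZ,W)\le\log_2\nu(\cZ)\cdot\log_2(1+nL)$.
\end{proof}

\subsection{Compression at an arbitrary tolerance}
We use the following form of Markov's inequality, given by Nisan and Szegedy \cite{ns}. If a real polynomial $Q$ takes values in an interval of length $w$ at the integers $1,\ldots,k$ and $|Q'|\ge c>0$ somewhere in $[1,k]$, then
\begin{equation}\label{eq:markov}
\deg Q\ge\sqrt{c(k-1)/(c+w)} .
\end{equation}

\begin{theorem}[Uniform compression]\label{th:max}
Let $\eps\ge0$ and $R\ge1$. For a model of dimension $r$, let $\cZ\subseteq[0,R]^n$ be a nonempty set of vectors $z(x)$ attained at inputs where the model is $\eps$-coherent. For every integer $k\ge2$,
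\begin{equation}\label{eq:max}
K\big(\cZ,\,T(\log k+73)\big)\le Ck^2R^4\log^2(2nR)\;r^{3/\sqrt k}.
\end{equation}
Only the splits of events with at most $k$ outcomes need to satisfy the bound on the departure.
\end{theorem}
\begin{proof}
Put $W=T(\log k+73)$ and take $d$ and $a<a'$ from Lemma~\ref{lem:cover}. It suffices to show $d\le Ck^2R^2r^{3/\sqrt k}$, and we may assume $d\ge4k^2$. Number the shattered coordinates $1,\ldots,d$. For each $y\in\{0,1\}^d$ choose an $\eps$-coherent input $x_y$ at which $z_i$ has level $a'$ if $y_i=1$ and level $a$ if $y_i=0$.

\emph{Step 1: coherence computes a disjunction.} At an $\eps$-coherent input,
\begin{equation}\label{eq:growth}
\max_{i\in F}z_i-\eps\le s(x,F)\le\max_{i\in F}z_i+T\log(2|F|).
\end{equation}
The lower bound follows by splitting off the best outcome. The upper bound follows from $\lceil\log_2|F|\rceil$ rounds of halving, each of which adds at most $\log2+\eps=T\log2$.

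For $F\subset[d]$ with $|F|=k$, put $f_F(y)=\{s(x_y,F)-a'\}/(70T)$ and $j=\sum_{i\in F}y_i$. Outcomes with $y_i=0$ have scores below $a'+2-W$. By \eqref{eq:growth}, an event made of at most $k$ of them has score at most $a'-70T$. If $j\ge1$, we split $F$ according to $y_i$ when both parts are nonempty, and obtain $s(x_y,F)\le a'+1+T\log(4j)\le a'+3Tj$. With the lower bound in \eqref{eq:growth} and $\eps\le T$, this gives
\begin{equation}\label{eq:or}
f_F(y)\le-1\ \text{ if }j=0,\qquad |f_F(y)|\le3j/70\ \text{ if }j\ge1,\qquad |f_F(y)|\le B:=Rk/20 .
\end{equation}

\emph{Step 2: low dimension gives low degree.} This step is a direct form of the pattern matrix method \cite{sherstov}. The functions $f_F$ span a space of dimension at most $r+1$ in $L^2$ of the uniform measure on $\{0,1\}^d$. Let $\Pi$ be the orthogonal projector onto it and let $\chi_S(y)=\prod_{i\in S}(1-2y_i)$. The Fourier coefficients satisfy $|\widehat f_F(S)|\le B\|\Pi\chi_S\|$, and $\sum_S\|\Pi\chi_S\|^2\le r+1$. For a uniformly chosen $F$ and $1\le t\le k$, the Cauchy--Schwarz inequality gives
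\[
\E\sum_{S\subseteq F,\,|S|=t}|\widehat f_F(S)|\le B\,\frac{\binom kt}{\binom dt}\sqrt{\binom dt(r+1)}\le B\sqrt{r+1}\,(k^2/d)^{t/2}.
\]
Let $\ell=\lceil\sqrt{k/5}\rceil$ and sum over $t\ge\ell$. Since $k^2/d\le\frac14$, some $F$ satisfies
\[
\sum_{S\subseteq F,\,|S|\ge\ell}|\widehat f_F(S)|\le\zeta:=2B\sqrt{r+1}\,(k^2/d)^{\ell/2}.
\]
The conditional mean of $\chi_S$ given $j$ is zero if $S\not\subseteq F$, and otherwise it is a polynomial in $j$ of degree at most $|S|$. Hence a polynomial $P$ of degree less than $\ell$ is within $\zeta$ of $\E[f_F\mid j]$ for $j=0,\ldots,k$.

\emph{Step 3: the degree cannot be low.} Suppose $\zeta\le1/20$. By \eqref{eq:or}, $P(0)\le-19/20$ and $|P(j)/P(0)|\le j/10$ for $1\le j\le k$. The polynomial $Q(j)=\{1-P(j)/P(0)\}/j$ then satisfies $|Q(j)-1/j|\le1/10$ at these integers. Its values there lie in $[-0.1,1.1]$, and $Q(1)-Q(2)\ge0.3$. By \eqref{eq:markov},
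\[
\deg P\ge1+\sqrt{(k-1)/5}>\sqrt{k/5}>\ell-1,
\]
which is a contradiction. Thus $\zeta>1/20$, that is, $(d/k^2)^\ell<4R^2k^2(r+1)$. Since $1/\ell\le3/\sqrt k$ and $(8k^2)^{1/\ell}$ is bounded, the required bound on $d$ follows.
\end{proof}

\subsection{Tempered scores}
The number $T$ is the highest temperature at which log-sum-exp aggregation stays within the tolerance $\eps$. Aggregating at almost this temperature gives a converse for every set of outcome scores.

\begin{theorem}[Coherent extension]\label{th:temper}
Let $\eps,W>0$, and let $\cZ\subset\R^n$ be bounded and nonempty. There is a model with inputs $z\in\cZ$ and outcome scores $z$ that is $\eps$-coherent at every input and whose dimension satisfies
\begin{equation}\label{eq:temper}
\log_2r\le K(\cZ,W)+C_\eps\,e^{W/(2T)}\log(W+2)\log_2n ,
\end{equation}
where $C_\eps$ depends only on $\eps$.
\end{theorem}
\begin{proof}
Put $\eta=\min\{\eps/2,1/W\}$ and $T'=T-2\eta/\log2\ge1$, and define
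\[
s^*(z,F)=T'\log\sum_{i\in F}e^{z_i/T'}.
\]
For $u_1,u_2>0$, the ratio $(u_1+u_2)^{T'}/(u_1^{T'}+u_2^{T'})$ lies in $[1,2^{T'-1}]$. The departures of $s^*$ are therefore at most $\eps-2\eta$, and any scores within $\eta$ of $s^*$ are $\eps$-coherent.

Consider a cube $c+[0,W]^n$. On it the variables $w_i=e^{(z_i-c_i)/T'}$ lie in $[1,m]$, where $m=e^{W/T'}\le e^{3+W/T}$. We have $s^*(z,F)=s^*(c,F)+T'\log w_F$, where $w_F$ is the average of the $w_i$ over $F$ with weights proportional to $e^{c_i/T'}$. Write $w\in[1,m]$ as $\frac{m+1}2+\frac{m-1}2\cos\vartheta$, and put $q=(\sqrt m-1)/(\sqrt m+1)$ and $A=(\sqrt m+1)^2/4$. Then $w=A(1+2q\cos\vartheta+q^2)$, and
\[
\log w=\log A+2\sum_{j\ge1}\frac{(-1)^{j+1}q^j}{j}\cos j\vartheta .
\]
Truncation after $M\ge\sqrt m$ terms gives a polynomial in $w$ of degree $M$ with error at most
\[
\frac{2q^{M+1}}{(M+1)(1-q)}\le q^M\le e^{-M/\sqrt m}.
\]
For $M=\lceil\sqrt m\{1+\log(T/\eta)\}\rceil$ the error is at most $\eta/T$. We use this polynomial in place of $\log w_F$ when $|F|\ge2$ and keep the outcome scores exact. All scores on the cube are then linear in the $z_i$ and the monomials of degree at most $M$ in the $w_i$. There are at most $(n+1)^{M+1}$ such features. Assign each input to one cube of a smallest cover, and give each cube its own block of features, set to zero at inputs assigned elsewhere. This gives \eqref{eq:temper}.
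\end{proof}

Let $K^*(r,W)$ be the largest value of $K(\cZ,W)$, with $\cZ$ the set of all outcome score vectors, over models of dimension at most $r$ that are $\eps$-coherent at every input and have $n\le r$ outcomes with scores in $[0,\log r]$. Without coherence this quantity would be at least $r$ for every $W<\log r$.

\begin{corollary}[Resolution threshold]\label{cor:threshold}
Fix $\eps>0$. There is $c_\eps>0$ such that, for each $W\ge75T$ and all sufficiently large $r$,
\begin{equation}\label{eq:exponent}
\frac{c_\eps\,e^{-W/(2T)}}{\log W}\le\frac{\log K^*(r,W)}{\log r}\le Ce^{-W/(2T)} .
\end{equation}
Moreover, for $0<\beta<1$ and $r\to\infty$,
\begin{equation}\label{eq:threshold}
\begin{aligned}
K^*(r,\,2T\log\log r+75T)&\le C\log^{10}r,\\
K^*(r,\,2\beta T\log\log r)&\ge\exp\{(\log r)^{1-\beta-o(1)}\}.
\end{aligned}
\end{equation}
\end{corollary}
\begin{proof}
Both upper bounds follow from \eqref{eq:max} with $k=\lfloor e^{W/T-73}\rfloor$. For the lower bounds take $\cZ=\{0,W+1\}^n$, so that $K(\cZ,W)=n$ and $K(\cZ,W+1)=0$. Theorem~\ref{th:temper}, applied with side $W+1$, realizes $\cZ$ in dimension at most $r$ whenever $\log n\le\log r/\{C_\eps e^{(W+1)/(2T)}\log(W+3)\}$. Take the largest such $n\le r$.
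\end{proof}

Relaxing the tolerance thus changes the resolution at which the loss appears by the factor $T$. At every fixed tolerance, a model in this class is a table addressed by polylogarithmically many bits, plus a correction of order $\log\log r$ to each score.

\section{A Gaussian teacher}\label{sec:gauss}
Let $X\sim N_n(0,vI_n)$, and let a teacher give outcome $i$ a probability proportional to $e^{X_i}$. On the full list of outcomes this is a linear head on $n$ features. Let $r_n$ be the least dimension of a model that, with probability at least $\frac12$, is $\eps$-coherent at $X$ and gives every outcome on the full list a probability within a factor $e$ of the teacher's. The model is free to disagree with the teacher on merged candidates.

\begin{corollary}[Dimension of a coherent student]\label{cor:gauss}
For fixed $v>0$ and $\eps>0$,
\begin{equation}\label{eq:gauss}
\log\log r_n=\frac{\sqrt{2v\log n}}{1+\eps/\log2}+O(\log\log n).
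\end{equation}
\end{corollary}
\begin{proof}
With probability tending to one, $X$ lies in the centered cube of side $2\sqrt{2v\log n}$. Theorem~\ref{th:temper} applied to this cube gives the upper bound.

For the lower bound, take an admissible model of dimension $r$ and add $\lse(x)-\lse\{z(x)\}+\log n+1$ to all its scores at $x$. This changes no departure and adds at most one dimension. For large $n$, with probability at least $\frac14$, the model is $\eps$-coherent, $\max_i|X_i|\le\log n$ and $|z_i-X_i-\log n-1|\le1$ for all $i$. The outcome scores then lie in $[0,2\log n+2]$.

Take $k=\lceil\log^2(r+1)\rceil+1$ and $W=T(\log k+73)$. By Theorem~\ref{th:max}, these values of $X$ are covered by $\exp(Ck^2\log^6n)$ cubes of side $W+2$. With $u=(W+2)/(2\sqrt v)$ and $\Phi$ the standard normal distribution function, each cube has probability at most $\{1-2\Phi(-u)\}^n$. Hence
\[
n\,\Phi(-u)\le Ck^2\log^6n .
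\]
Now $\Phi(-u)\ge(2\pi)^{-1/2}e^{-(u+1)^2/2}$ and $\log k\le2\sqrt v\,u$, so
\[
(u+1)^2/2+4\sqrt v\,u\ge\log n-6\log\log n-C .
\]
It follows that $u\ge\sqrt{2\log n}-O(1)$ and $T\log k\ge2\sqrt{2v\log n}-O(1)$. By the choice of $k$, $\log\log r\ge\sqrt{2v\log n}/T-O(1)$.
\end{proof}

The dimension exceeds $\exp(\log^An)$ for every fixed $A$ and all large $n$, however weak the signal and however large the tolerance. To leading order the two act through $\sqrt v/T$, so tolerating a departure $\eps$ has the same effect on the dimension as dividing the teacher's logits by the temperature $T$.

\section{Scope and limitations}\label{sec:limits}
The results cover dual encoders and linear heads on a backbone that reads the input without the candidates. The backbone may be frozen or trained in any way. The proof of Theorem~\ref{th:main} uses only that the quantity compared with the log-sum-exp is linear in $\phi(X)$. It therefore also applies when each candidate set has its own head and scores are measured against a fixed reference candidate, and when the $z_i$ in \eqref{eq:epsD} are a teacher's scores.

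Models that read the input and the candidates in one context, including the LoRA students of \cite{sb} and the models of \cite{noh}, are not covered. Some restriction of this kind is necessary. The score $\log\langle(e^{z_i})_i,\mathbf 1_F\rangle$ is exactly coherent and uses $n$ features, so one logarithm after the inner product removes the loss.

The bounds concern many outcomes and freely formed merges. They say nothing about a question with a handful of options or about a single fixed hierarchy of labels. The constants are large, especially in Section~\ref{sec:max}, and we report no experiments on where the asymptotic behavior begins. The outcome scores are assumed bounded, with polynomial dependence on the bound. Departures are measured in log-odds, which is more demanding for rare events than a difference of probabilities. Corollary~\ref{cor:stair} does not cover the points $\alpha=1/D$, and for fixed $\eps$ the two sides of \eqref{eq:exponent} differ by a factor of order $\log W$.

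\section{Conclusion}\label{sec:conclusion}
With a linear head, the score of a merged candidate needs features for the interactions among its members. Those features take up most of the representation. A model that is nearly coherent on merges of $D$ outcomes keeps about $r^{1/D}$ bits at accuracy $\eps^{1/D}$, and polynomial features show that both exponents are exact. If the departure is bounded for every split, only polylogarithmically many bits remain at resolution $2T\log\log r+O(T)$.

Three consequences bear on how such models are built and validated.
\begin{enumerate}
\item \emph{Evaluation.} A small departure can be evidence that a model responds little to its input \eqref{eq:main}. It should be reported together with a proper score on outcomes.
\item \emph{Training.} A coherence penalty on a linear head has the error floor \eqref{eq:floor}. Success on questions with few options does not show that the penalty is harmless with many.
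\item \emph{Architecture.} When outcomes are many and merges are unrestricted, merged probabilities should be obtained by summation or by a head that is nonlinear in the representation.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{agarwal} M. Agarwal, V. Agrawal, S. Basu, A. Garg and K. Shiragur. Retrieval needs multivectors: an exponential separation. arXiv:2608.21494, 2026.
\bibitem{aiyer} S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
\bibitem{abch} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM}, 44:615--631, 1997.
\bibitem{ahhm} N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem{feng} C. Feng. JevBench: metamorphic coherence testing for typed probabilistic decision models. arXiv:2611.31533, 2026.
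\bibitem{gmmm} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49:1029--1054, 2021.
\bibitem{hsu} D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.
\bibitem{jayaram} R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.
\bibitem{jlmw} R. Jayaram, H. Lin, V. Mirrokni and D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.
\bibitem{joy} S. S. Joy. Do System One decisions add up? A study of probabilistic coherence. arXiv:2609.33971, 2026.
\bibitem{li} K. Li, Y. He and Q. Li. Beyond calibration: do a typed-decision model's probabilities obey the probability axioms? arXiv:2609.33209, 2026.
\bibitem{luce} R. D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.
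\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403, 2008.
\bibitem{ns} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4:301--313, 1994.
\bibitem{noh} S. Noh, S. Hong and H. Kang. When ``A or B'' is less likely than A: coherent probabilities for vision decision models. arXiv:2611.30096, 2026.
\bibitem{rt} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem{rosenblatt} M. Rosenblatt. Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics}, 23:470--472, 1952.
\bibitem{sherstov} A. A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40:1969--2000, 2011.
\bibitem{sb} A. Sudjianto and D. Burakov. Teacher supervision, fixed representations and calibration: exact risk calculations for candidate-scoring decision models. arXiv:2610.26797, 2026.
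\bibitem{weller} O. Weller, M. Boratko, I. Naim and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
\bibitem{yang} Z. Yang, Z. Dai, R. Salakhutdinov and W. W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. In \emph{ICLR}, 2018.
\bibitem{yellott} J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15:109--144, 1977.
\bibitem{zucchet} N. Zucchet, H. D. Lee and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.
\end{thebibliography}

\end{document}
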